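# Convex integer programs can be solved with polynomially many separation and certifying inverse queries

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether an integer program can be solved by means of its inverse problem. Let $X$ be the set of integer points in a bounded convex set, with one point of $X$ known. One oracle separates integer points from $X$. A second tests whether an objective is inverse-feasible at a given point of $X$, and returns a better point if it is not. We show that polynomially many calls to these oracles suffice to optimize over $X$, even when the variables have exponentially large ranges. The remaining computation is polynomial apart from approximating shortest lattice vectors, for which any polynomial factor will do. If the inverse oracle returns no better point, exponentially many calls are needed.

**Keywords** Inverse optimization · Integer programming · Augmentation · Oracle complexity · Lattice reduction

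## 1 Introduction

An objective is *inverse-feasible* at a solution $x$ if it makes $x$ optimal. Ahuja and Orlin [1] showed that an efficient algorithm for a forward problem yields one for its inverse. Schaefer [15] described the inverse-feasible objectives of a general integer program by an exponentially large linear program. Later algorithms [4, 5, 19] generate constraints of the inverse problem by solving forward problems. We study the converse: if inverse feasibility can be tested, can the forward problem be solved?

For 0/1 programs it can. Grötschel and Lovász [9] and Schulz et al. [18] reduced optimization to *augmentation*, the problem of finding any better point, and Schulz [16] added inverse optimization to the list of equivalent problems. For general integer variables, these scaling arguments need a number of steps that grows with the ranges of the variables, and hence exponentially in the input length. Schulz and Weismantel [17] obtained a polynomial bound from a stronger, *directed* oracle, which prices increases and decreases of each variable separately. Bulut and Ralphs [5] relate the inverse problem to separation, but allow infeasible target points. With a separation oracle alone, convex integer programming needs exponentially many queries [3].

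We prove that ordinary augmentation and separation together need only polynomially many queries. The feasible set is never changed, and it may have exponentially many constraints. The running time is polynomial given a polynomial-factor approximation for the shortest vector problem. Unconditionally it is $2^{O(\sqrt{n\log n})}$ times a polynomial, where $n$ is the number of variables. We do not prove a polynomial running time without lattice reduction.

The algorithm first deforms the objective, using only separation, until the deformed problem is easy. It then undoes the deformation, using only the inverse oracle and keeping an exactly optimal solution throughout. Several ingredients are adapted from earlier work. Our potential function is modeled on that of Karmarkar [11], and our treatment of cuts on the simplices method of Yamnitsky and Levin [20]. The alternative between rounding and thin directions goes back to Lenstra [12]. Parametric changes of the objective were used to find short paths in [6, 7], and linearizing a concave term is the basic step of DC programming [14].

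## 2 Preliminaries

Let $X\subseteq\mathbb Z^n$ be finite, and for $d\in\mathbb Z^n$ let $IP(d)$ be the program $\max\{d^Tz: z\in X\}$. The inverse-feasible objectives at $x\in X$ form the cone

$$D^*(x)=\{d\in\mathbb R^n : d^Tz\le d^Tx\ \ \forall z\in X\}.$$

We are given $x^0\in X$, an objective $d^0\in\mathbb Z^n$, and an integer $L\ge1$ such that all entries of $d^0$ and of the points of $X$ are at most $2^L$ in absolute value. We access $X$ through two oracles.

- $\mathrm{Sep}(z)$, for $z\in\mathbb Z^n$, confirms that $z\in X$, or returns an affine function $h$ with $h\ge0$ on $X$ and $h(z)<0$. The coefficients of $h$ are integers of absolute value at most $2^L$.
- $\mathrm{Inv}(x,d)$, for $x\in X$ and $d\in\mathbb Z^n$, confirms that $d\in D^*(x)$, or returns some $z\in X$ with $d^Tz>d^Tx$.

For a bounded program with constraints $Ax\le b$, as in [15], Sep just returns a violated row. More generally, the integer points of any convex set of radius $R$ admit such an oracle with $L$ polynomial in $n$ and $\log R$ [10]. The oracle Inv is a certifying test of inverse feasibility, or equivalently an augmentation oracle. Nothing is assumed about the quality of the point it returns.

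For $\gamma\ge1$, the subroutine $\mathrm{Svp}_\gamma$ takes a basis of a rational lattice and returns a nonzero lattice vector at most $\gamma$ times as long as a shortest one. Unsubscripted norms are Euclidean.

**Theorem 1** *There is a deterministic algorithm that solves $IP(d^0)$ using $\mathrm{poly}(n,L)$ calls to* Sep, *$\mathrm{poly}(n,L)$ calls to $\mathrm{Svp}_\gamma$ on lattices of rank at most $n$, and $\mathrm{poly}(n,L,\gamma)$ calls to* Inv *and further bit operations.*

The proof occupies Sects. 3 and 4. We fix the constants

$$N=n+1,\qquad \rho=\frac1{8N^2},\qquad \theta=\frac{\rho^2}{64N},\qquad \varepsilon=\frac\theta N,\qquad \zeta=\frac{\theta^2}{4N}.$$

The following standard construction splits a lattice into a dense part and a sparse quotient.

**Lemma 1** *Let $\Lambda\subset\mathbb Q^N$ be a lattice of rank $n$. In polynomial time, with at most $n$ calls to $\mathrm{Svp}_\gamma$, one can find a subspace $V$ spanned by vectors of $\Lambda$ of length at most $\theta$ such that:*

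*(a) for any rational $v\in V$, a vector of $\Lambda$ within distance $\theta$ of $v$ can be found in polynomial time;*

*(b) every vector of $\Lambda\setminus V$ has distance more than $\varepsilon/\gamma$ from $V$.*

*Proof* We maintain vectors $b_1,\dots,b_k\in\Lambda$ whose Gram–Schmidt lengths are at most $\varepsilon$, starting with $k=0$. Let $V$ be their span. Babai's nearest plane algorithm [2] rounds any $v\in V$ to an integer combination of the $b_i$ with error at most $\varepsilon\sqrt k/2\le\theta$, which gives (a).

If $k=n$, stop. Otherwise apply $\mathrm{Svp}_\gamma$ to the projection of $\Lambda$ onto $V^\perp$. If the answer is longer than $\varepsilon$, then (b) holds and we stop. If not, lift the answer to $\Lambda$, and subtract the nearest-plane rounding of its component in $V$. The result $b_{k+1}$ has length at most $\varepsilon(1+\sqrt k/2)\le\theta$, and we repeat. □

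## 3 Moving between inverse-feasible objectives

Let $r=2^{-L}/n$ and $X^+=X+[-r,r]^n$. A *frame* $(s,x)$ consists of a point $x\in X$ and linearly independent rational affine functions $s_0,\dots,s_n$, each nonnegative on $X^+$. It is *integral* if all coefficients of these functions are integers. We associate with a frame

$$\ell=\sum_{i=0}^n s_i,\qquad d=-\nabla\ell,\qquad T=\ell(x),\qquad \sigma(z)=\frac NT\,\big(s_0(z),\dots,s_n(z)\big)^T .$$

Note that $T>0$, because each $s_i$ is nonzero and is nonnegative on a neighborhood of $x$. We call $d$ the *objective* of the frame; solving $IP(d)$ means minimizing $\ell$ over $X$. We have $\sigma\ge0$ on $X$ and $\mathbf 1^T\sigma(x)=N$.

Let $J$ be the linear part of $\sigma$, which is injective. Let $V$ be the subspace obtained by applying Lemma 1 to $J\mathbb Z^n$, and put

$$W=\{g\in\mathbb R^n: Jg\in V\}.$$

For $\lambda\in\mathbb R^N$, the gradient of $\lambda^T\sigma$ is orthogonal to $W$ if and only if $\lambda\perp V$.

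We show that an optimal solution can be carried from one objective to another if the two agree on $W$ up to a positive factor.

**Lemma 2** *Let $(s,x)$ be an integral frame. Suppose we are given $a\in\mathbb Z^n$ and $z\in X$ such that*

$$a\in D^*(z),\qquad \ell(z)\le4T,\qquad a-\kappa d\perp W\ \text{ for some }\kappa>0. \tag{1}$$

*Then $IP(d)$ can be solved, with calls to* Inv*, in time polynomial in $n$, $L$, $\gamma$ and the encoding lengths of the frame and of $a$.*

*Proof* Let $\nu=\mathbf 1^T\sigma=N\ell/T$, and let $\nu^*\le N$ be its minimum over $X$. Let $p(z)$ be the orthogonal projection of $\sigma(z)$ onto $V^\perp$. Since $\sigma\ge0$ on $X$, we have $\|p\|\le\nu$ on $X$.

The algorithm runs in phases with a parameter $\mu$, which starts at $\mu_0=1/(64N)$ and is halved after each phase. At the current point $z$, consider the affine function

$$E_z(\cdot)=\nu(\cdot)-\mu\,p(z)^Tp(\cdot).$$

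Let $e\in\mathbb Z^n$ be a positive multiple of $-\nabla E_z$, obtained by clearing denominators. As $p(z)\perp V$, we have $e-\kappa'd\perp W$ for some $\kappa'>0$. If $\mathrm{Inv}(z,e)$ confirms that $z$ minimizes $E_z$, the phase ends. Otherwise we take a step.

*The step.* We maintain an integer vector $a\in D^*(z)$ with $a-\kappa d\perp W$ for some $\kappa>0$. Each $z'\in X$ with $e^Tg>0$, where $g=z'-z$, satisfies $a^Tg\le0$. It beats $z$ under the objective $(1-t)a+te$, $t\in[0,1]$, exactly when $t$ exceeds

$$t(z')=\frac{-a^Tg}{e^Tg-a^Tg}\in[0,1).$$

No other point beats $z$ for any $t\in[0,1]$. Let $t^*$ be the least of these thresholds. Their denominators are at most $Q=2^{L+1}(\|a\|_1+\|e\|_1)$, so distinct thresholds differ by at least $Q^{-2}$. Bisection with Inv finds $t_1\le t^*<t_2$ with $t_2-t_1<Q^{-2}$. The point $z'$ returned at $t_2$ then has $t(z')=t^*$.

Thus $z'$ is optimal for $(1-t^*)a+t^*e$, which is a positive multiple of

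$$a'=(e^Tg)\,a-(a^Tg)\,e .$$

We replace $(z,a)$ by $(z',a')$. The invariant is preserved, since $a'$ agrees on $W$ with a positive multiple of $d$. Also $\|a'\|_1\le2^{L+2}\|e\|_1\|a\|_1$, and $e$ does not depend on $a$, so the encoding length of $a$ grows only additively.

On $W$ the objectives $a$ and $e$ have the same sign, whereas $a^Tg\le0<e^Tg$. Hence $g\notin W$, and Lemma 1(b) gives $\|p(z')-p(z)\|>\varepsilon/\gamma$. For $\Psi=\nu-\frac\mu2\|p\|^2$ it follows that

$$\Psi(z')-\Psi(z)=E_z(z')-E_z(z)-\frac\mu2\|p(z')-p(z)\|^2<-\frac{\mu\varepsilon^2}{2\gamma^2}. \tag{2}$$

*All visited points satisfy $\nu\le5N$.* Initially $\nu\le4N$. Suppose the bound holds up to $z$. Then $|\mu\,p(z)^Tp(z')|\le\nu(z')/3$, so

$$\tfrac23\nu(z')\le E_z(z')<E_z(z)\le\nu(z)\le5N,$$

and $\nu(z')\le8N$. As $\Psi$ decreases within a phase, $\nu(z')=\Psi(z')+\frac\mu2\|p(z')\|^2$ exceeds the value of $\nu$ at the start of the phase by at most $32\mu N^2$. The same estimate held at the end of each earlier phase. Summing over the phases gives $\nu(z')\le4N+64\mu_0N^2=5N$.

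*The number of steps.* Let $z^*$ minimize $\nu$. At the end of a phase $E_z(z)\le E_z(z^*)$, so

$$\nu(z)-\nu^*\le\mu\,p(z)^T\big(p(z)-p(z^*)\big)\le30\mu N^2. \tag{3}$$

Every phase therefore starts with $\Psi\le\nu\le\nu^*+256\mu N^2$; for the first phase this follows from $\nu\le4N=256\mu_0N^2$. All visited points have $\Psi\ge\nu^*-13\mu N^2$. By (2), a phase has $O(N^2\gamma^2/\varepsilon^2)$ steps.

Finally, the values of $\nu$ on $X$ are integer multiples of $N/T$. By (3), $z$ is optimal after $O(\log(NT))$ phases. □

## 4 Solving integer programs

If the objective of an integral frame is orthogonal to $W$, then Lemma 2 applies with $a=0$ and $z=x$. We will reach such a frame through a short sequence of frames, each related to its predecessor as in (1).

Let $S$ be the $N\times N$ coefficient matrix of a frame, and define the *potential*

$$\Phi(s,x)=\log|\det S|-N\log T .$$

It is unchanged when $s$ is scaled. Since $s_i\ge0$ on $x+[-r,r]^n$,

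$$\|\nabla s_i\|_1\le s_i(x)/r\le T/r. \tag{4}$$

Translating the origin to $x$ does not change $\det S$. Bounding the determinant by the product of the row norms gives

$$\Phi(s,x)\le N\log(1+1/r). \tag{5}$$

Below, primes mark the data of a new frame, while $\sigma$, $V$ and $W$ always belong to the old one.

**Lemma 3** *Let $(s,x)$ be a frame whose objective $d$ is not orthogonal to $W$. In polynomial time, with at most one call to* Sep*, one can find a frame $(s',x')$ and an integer $\kappa\ge1$ such that*

$$\Phi(s',x')\ge\Phi(s,x)+\zeta,\qquad d'-\kappa d\perp W,$$

$$\tfrac12\ell\le\ell'\le\tfrac32\ell\ \text{ on }X,\qquad T/4\le T'\le2T .$$

*Proof* First consider a rescaling $s_i'=\lambda_is_i$, where $\lambda=\mathbf 1+w$ and $\|w\|\le1/2$, together with a point $x'\in X$. Then $\frac12\ell\le\ell'\le\frac32\ell$ on $X$, and $d'-\kappa d\perp W$ whenever $\lambda-\kappa\mathbf 1\perp V$. We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\log t\le t-1$, to obtain

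$$\Phi(s',x')-\Phi(s,x)=\sum_i\log\lambda_i-N\log\frac{\lambda^T\sigma(x')}N\ \ge\ -\|w\|^2-\lambda^T\big(\sigma(x')-\mathbf 1\big). \tag{6}$$

Write $\sigma(x)-\mathbf 1=v+y$ with $v\in V$ and $y\perp V$. Since $\sigma(x)\ge0$ has coordinate sum $N$, we have $\|y\|\le N$.

*Case 1: $\|y\|\ge\theta$.* Take $w=-y/(2N)$, $x'=x$ and $\kappa=1$. As $\mathbf 1^T(\sigma(x)-\mathbf 1)=0$, the right side of (6) is

$$\frac{\|y\|^2}{2N}-\frac{\|y\|^2}{4N^2}\ge\frac{\theta^2}{4N}=\zeta .$$

Also $T/2\le T'\le3T/2$.

Now assume $\|y\|<\theta$. Let $u$ be the orthogonal projection of $\mathbf 1$ onto $V$. It is nonzero because $d$ is not orthogonal to $W$. Choose a rational $t$ with $\rho/2\le t\|u\|\le\rho$. The point $\mathbf 1+y-tu$ lies in $\sigma(x)+V$. By Lemma 1(a) we can therefore find $\hat x\in\mathbb Z^n$ with

$$\sigma(\hat x)=\mathbf 1+y-tu+\xi,\qquad\|\xi\|\le\theta .$$

In particular $\|\sigma(\hat x)-\mathbf 1\|\le2\rho$. We call $\mathrm{Sep}(\hat x)$.

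*Case 2: $\hat x\in X$.* Let $\kappa$ be the least positive integer with $\kappa\|u\|\ge\rho/4$. Take $w=(\kappa-1)u$ and $x'=\hat x$. Then $\|w\|<\rho/4$, and

$$\lambda-\kappa\mathbf 1=(\kappa-1)(u-\mathbf 1)\perp V .$$

Moreover $\lambda^Tu=\kappa\|u\|^2$ and $\|\lambda\|\le N$. The right side of (6) is at least

$$-\frac{\rho^2}{16}+t\kappa\|u\|^2-2\theta N\ \ge\ -\frac{\rho^2}{16}+\frac{\rho^2}8-\frac{\rho^2}{32}\ \ge\ \zeta .$$

The bounds on $T'$ follow from $|\ell(\hat x)-T|\le2\rho T\le T/16$.

*Case 3:* Sep *returns a cut $h$.* By integrality $h(\hat x)+1\le0$. By the choice of $r$, the function $h+1$ is nonnegative on $X^+$, and it is nonzero. The $s_i$ form a basis of the affine functions, so a positive multiple of $h+1$ equals $\sum_i\eta_is_i$ with $\|\eta\|_\infty=1$. Then $\eta^T\sigma(\hat x)\le0$, and hence

$$\mathbf 1^T\eta\le\eta^T\big(\mathbf 1-\sigma(\hat x)\big)\le2\rho\sqrt N\le\frac1{4N}.$$

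Let $\eta_j$ be a largest coordinate of $\eta$. We claim that $\sum_{i\ne j}\eta_i\le-1/(4N)$. This is immediate if $\eta_j\ge1/(2N)$. Otherwise $\eta_i=-1$ for some $i\neq j$, and the sum is at most $-1/2$.

Take $x'=x$, $\kappa=1$, and

$$s_i'=(1-\rho\eta_i)s_i\quad(i\ne j),\qquad s_j'=(1-\rho\eta_j)s_j+\rho\sum_{i=0}^n\eta_is_i .$$

These functions are nonnegative on $X^+$, and $\ell'=\ell$. The coefficient of $s_j$ in $s'_j$ is one, so the potential increases by

$$\sum_{i\ne j}\log(1-\rho\eta_i)\ \ge\ \frac\rho{4N}-N\rho^2=N\rho^2\ \ge\ \zeta. \qquad\square$$

To start, let $R=2^L+1$, so that $X^+\subseteq[-R,R]^n$. Take the point $x^0$ and the functions

$$s_i(z)=z_i+R\quad(1\le i\le n),\qquad s_0(z)=\sum_{i=1}^n(R-z_i)+R\|d^0\|_1-(d^0)^Tz. \tag{7}$$

They are nonnegative on $[-R,R]^n$. They are independent because $s_0$ is positive at the common zero of the others. So (7) is an integral frame with objective $d^0$. Its potential $\Phi_0$ is at least $-\mathrm{poly}(n,L)$.

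Repeated use of Lemma 3 could produce very long numbers. The next lemma rounds each new frame while preserving the orthogonality relation exactly.

**Lemma 4** *There is a polynomial $M=M(n,L)$ with the following property. Suppose that the frame in Lemma 3 is integral, with $\Phi(s,x)\ge\Phi_0$ and $T\ge2^M$. Then one can find in polynomial time an integral frame $(s'',x')$ such that*

$$\Phi(s'',x')\ge\Phi(s,x)+\zeta/2,\qquad d''-\kappa d\perp W,$$

$$\ell''\ge\tfrac12\ell\ \text{ on }X,\qquad \ell''(x)\le2T,\qquad T/4\le T''\le4T .$$

*Proof* Call a number *moderate* if its absolute value is at most $2^{\mathrm{poly}(n,L)}$, for a polynomial that does not depend on $T$ or $M$.

By (4), the entries of $S/T$ are moderate. As $|\det(S/T)|\ge e^{\Phi_0}$, Cramer's rule shows that the entries of its inverse are moderate. Now $W$ is spanned by integer vectors $g$ with $\|Jg\|\le\theta$, and these vectors consequently have moderate entries. Hence we can compute a basis of $W^\perp$ consisting of integer vectors with moderate entries. Rounding the coordinates of $d'-\kappa d$ in this basis gives an integer vector $q\perp W$ at moderate distance from $d'-\kappa d$.

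For $i\ge1$, obtain $\nabla s''_i$ by rounding $\nabla s_i'$ to an integer vector. Choose $\nabla s_0''$ so that $d''=\kappa d+q$. Each gradient is then integral and has changed by a moderate amount. Choose each constant term to be the least integer for which $s_i''\ge s_i'$ on $[-R,R]^n$. All entries of $S''-S'$ are moderate. Moreover $s''_i\ge0$ on $X^+$, and $\ell''\ge\ell'\ge\ell/2$ on $X$.

By (4) applied to $(s',x')$, the entries of $S'/T$ are moderate, and $|\det(S'/T)|\ge4^{-N}e^{\Phi_0}$. Passing from $s'$ to $s''$ therefore changes each of $|\det S'|$, $\ell'(x)$ and $\ell'(x')$ by a relative amount of at most $2^{\mathrm{poly}(n,L)}/T$. For a large enough polynomial $M$, the remaining assertions follow from Lemma 3. □

*Proof of Theorem 1* By (5), we can choose an integer $K=\mathrm{poly}(n,L)$ such that no frame has potential $\Phi_0+K\zeta/2$ or more. Multiply the functions (7) by $2^{M+2K}$. This changes neither the potential nor the optimal solutions for the objective.

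*First pass.* While the objective of the current frame is not orthogonal to its subspace $W$, apply Lemmas 3 and 4. Each iteration raises the potential by at least $\zeta/2$ and changes $T$ by a factor of at most four. Thus the hypotheses of Lemma 4 hold during the first $K$ iterations, and the pass stops after some number $k<K$ of them. Throughout, $\log T$ is polynomial in $n$ and $L$. By (4), so is the encoding length of every frame.

*Second pass.* Number the frames $0,\dots,k$. Lemma 2, with $a=0$ and $z$ equal to the point of frame $k$, solves the program of frame $k$.

Suppose that $z$ solves the program of frame $j+1$. Write $(s,x)$ for frame $j$ and $(s'',x')$ for frame $j+1$. By Lemma 4 and the optimality of $z$,

$$\ell(z)\le2\ell''(z)\le2\ell''(x)\le4T,\qquad d''-\kappa d\perp W.$$

So (1) holds with $a=d''$, and Lemma 2 solves the program of frame $j$. The objective of frame $0$ is a positive multiple of $d^0$. □

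We now remove the lattice subroutine from the statement.

**Corollary 1** *$IP(d^0)$ can be solved deterministically in either of the following ways:*

*(a) with $\mathrm{poly}(n,L)$ calls to* Sep *and* Inv*, in time $2^{O(n)}\mathrm{poly}(L)$;*

*(b) in time $2^{O(\sqrt{n\log n})}\mathrm{poly}(L)$, including the calls.*

*Proof* Shortest vectors in rank $n$ can be computed deterministically in $2^{O(n)}$ times polynomial time [13]. Taking $\gamma=1$ gives (a). Slide reduction [8] achieves $\gamma=\beta^{O(n/\beta)}$ with polynomially many exact computations in rank at most $\beta$. Taking $\beta=\lceil\sqrt{n\log n}\,\rceil$ gives (b). □

**Corollary 2** *Suppose that shortest lattice vectors can be approximated in polynomial time within some polynomial factor. Consider any class of bounded pure integer programs, each given by its constraints and one feasible point. If* Inv *can be implemented in polynomial time on this class, then the programs can be solved in polynomial time.*

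Corollary 2 is immediate from Theorem 1. It shows that a class with easy augmentation and hard optimization can exist only if approximate lattice reduction is itself hard.

Our last result shows that the point returned by Inv cannot be dispensed with. Call an oracle *noncertifying* if, given $x\in X$ and a target objective, it only returns a nearest vector of $D^*(x)$ in the $L_1$ norm. This is the inverse problem of [15] with unit weights and unrestricted objectives. Such an oracle also decides inverse feasibility. At points outside $X$ it reports infeasibility.

**Proposition 1** *(a) For $n=3k+1$, every deterministic algorithm that uses* Sep *and a noncertifying oracle needs at least $2^k-1$ calls in the worst case, even for $L=O(\log n)$.*

*(b) There is a class of bounded integer programs, given by explicit constraints and a feasible point, whose inverse problem is solvable in polynomial time at every feasible point, but whose forward problem is as hard as factoring integers.*

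*Proof* Use variables $t\in\mathbb Z$ and $z\in\mathbb Z^{3k}$. The inequalities $|t|\le1$ and $|2z_j-t|\le1$ define the set

$$\bar X=\{0\}\cup\{\pm(1,z):z\in\{0,1\}^{3k}\}.$$

For a nonempty index set $B$ and $\pi\in\{0,1\}^B$, the inequality

$$t+\sum_{j\in B}(2\pi_j-1)(2z_j-t)\le|B| \tag{8}$$

removes from $\bar X$ exactly the points $(1,z)$ with $z_B=\pi$. Negating its left side removes exactly their negatives.

For $\omega\in\{0,1\}^k$, let $Y_\omega$ consist of the vectors $z\in\{0,1\}^{3k}$ whose $i$th triple has majority $\omega_i$ for every $i$. Put

$$X_\omega=\{0\}\cup\{\pm(1,z):z\in Y_\omega\}.$$

The set $Y_\omega$ affinely spans $\mathbb R^{3k}$. Hence $X_\omega$ is symmetric and spans $\mathbb R^n$, and $D^*(0)=\{0\}$ for every $\omega$. We take $x^0=0$ and maximize $t$. Any optimal solution determines $\omega$.

(a) Queries at $0$ or outside $\bar X$ can be answered independently of $\omega$. An adversary declares every other queried point infeasible, and supplies the cut (8), or its mirror image, with $B=\{1,\dots,3k\}$. Each such answer excludes one value of $\omega$. After at most $2^k-2$ queries two values remain, and they have no common optimal solution.

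(b) Take a 3-CNF formula with exactly one satisfying assignment $\omega$. For each clause, let $B$ be the union of the triples of its variables, so that $|B|\le9$. Add to the description of $\bar X$ the inequality (8) and its mirror image for every $\pi$ whose majorities falsify the clause. This system has polynomial size and defines $X_\omega$.

At $0$ the inverse problem is trivial. Any other feasible point reveals $\omega$. One can then optimize over $X_\omega$ one triple at a time, and so solve the inverse problem in polynomial time [1, 10].

Finally, the ordered prime factorization of an integer is unique and can be verified in polynomial time. The Cook–Levin construction thus gives a 3-CNF formula whose only satisfying assignment encodes it. □

## 5 Conclusions

For the integer points of a bounded convex set, given one feasible point, separation and certified inverse feasibility together yield an optimal solution after polynomially many queries, however large the ranges of the variables. The only possibly superpolynomial computation is the approximation of shortest lattice vectors. We leave open whether that computation can be avoided. Our proof covers pure integer programs only.
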